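# Sample Complexity of Learning Linear Metrics under Symmetric Norms and Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear metric on $\mathbb R^D$ has $D^2$ parameters. Verma and Branson bounded the number of samples needed to learn it by order $D$ when it is followed by Euclidean distance, and by roughly $D^2$ when it is followed by a classifier. We ask what decides between these rates, and what lies between them. For distances measured in any symmetric norm, we determine the minimax rate up to logarithms, jointly in the dimension, margin and accuracy. It is governed by the Dvoretzky dimensions of the norm. In particular, $\ell_p$ distances cost $D$ samples for $p\le2$ and $D^{2-2/p}$ for $p\ge2$. For Lipschitz classifiers we find three tight rates. At high accuracy, the metric costs $D$ samples if the classifiers are convex and permutation invariant, $D^{3/2}$ if they are only permutation invariant, and $D^2$ if they are only convex.

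## 1 Introduction

Raw measurements are seldom the right coordinates in which to compare observations. Metric learning addresses this by fitting a matrix $M$ and passing the new features $Mx$ to a second stage, such as a distance or a classifier. The Euclidean distance is the usual choice. One may equally add up the coordinate discrepancies, take the largest, or sum the few largest.

Verma and Branson (2015) analyzed two frameworks for this problem. Their sample bound is linear in the dimension $D$ in the distance-based framework and quadratic in the classifier-based one. The same matrix is learned in both, so any real difference must come from the second stage. Which of its properties makes $M$ cheap to learn? Does replacing $\ell_2$ by $\ell_1$ or $\ell_4$ change the amount of data required?

Here we answer these questions for second stages that treat all learned features alike. In the distance-based framework, we give upper and lower bounds that match up to logarithms for every symmetric norm (Lemmas 1 and 2). Every exponent of $D$ between one and two occurs (Corollary 3). For instance, $\ell_1$ is as cheap as $\ell_2$, while $\ell_4$ needs $D^{3/2}$ samples.

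In the classifier-based framework, we show that permutation invariance lowers the quadratic cost, and that convexity lowers it further. Convexity alone does not help. All three resulting rates are tight up to logarithms (Lemmas 4 and 5).

Both improvements come from one fact: on any finite sample, the sums of the largest coordinates of $Mx$ can be described far more briefly than $M$ itself (Lemma 6). Earlier work is discussed in Section 5.

## 2 Preliminaries

Let $D\ge4$, let $\mathcal D$ be an unknown distribution on $\mathbb R^D\times\{0,1\}$, and let $\mathcal M:=\{M\in\mathbb R^{D\times D}:\sigma_{\max}(M)=1\}$. The *excess error* of $M$ is $\mathrm{err}(M,\mathcal D)-\inf_{M'\in\mathcal M}\mathrm{err}(M',\mathcal D)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $[t]_+:=\max\{t,0\}$.

**Distance-based error.** A norm $\|\cdot\|$ on $\mathbb R^D$ is *symmetric* if it is unchanged by permutations and sign changes of the coordinates. Fix such a norm, scaled so that $\|e_1\|=1$. For independent draws $(x,y),(x',y')$ from $\mathcal D$, set
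$$\mathrm{err}_{\rm dist}(M,\mathcal D):=\mathbb E\,\phi\big(\|M(x-x')\|^2,\ \mathbf 1[y=y']\big).$$
The empirical error on a sample $S_m$ averages over $m$ independent pairs.

A loss $\phi$ with values in $[0,1]$ has *relative margin* $\gamma\in(0,1]$ if, for some $L>0$, it is $1/(\gamma L)$-Lipschitz in its first argument and constant in that argument on $[L,\infty)$. The main example is the *ramp loss*: with $U=(1-\gamma)L$,
$$\phi(\rho,1)=f(\rho),\qquad \phi(\rho,0)=1-f(\rho),\qquad f(\rho):=\min\Big\{1,\frac{[\rho-U]_+}{L-U}\Big\}.$$
This is the loss $\phi^\lambda_{L,U}$ of Verma and Branson with $\lambda=1/(L-U)$. Since $\gamma$ has no units, it lets us compare different norms.

Identify $\mathbb R^n$ with the first $n$ coordinates, and let $g_n$ be a standard Gaussian vector in $\mathbb R^n$. Put
$$b_n:=\max_{v\in\mathbb R^n,\ \|v\|_2=1}\|v\|,\qquad w_n:=\mathbb E\|g_n\|,\qquad d_n:=(w_n/b_n)^2\le n.$$
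The number $d_n$ is the *Dvoretzky dimension* of the norm on $\mathbb R^n$. Our rates are expressed through
$$\kappa(\gamma):=\max_{1\le n\le D}\ \frac{n}{\max\{1,\gamma^2d_n\}}\ \in[1,D].$$

**Classifier-based error.** Here the observations lie in the Euclidean unit ball, and $\mathcal H$ is a class of functions from that ball to $[0,1]$ that are 1-Lipschitz for $\|\cdot\|_2$. For a $[0,1]$-valued loss $\phi$ that is 1-Lipschitz in its first argument, set
$$\mathrm{err}_{\rm hypoth}(M,\mathcal D):=\inf_{h\in\mathcal H}\mathbb E\,\phi(h(Mx),y).$$
In this framework $S_m$ consists of $m$ independent labeled points.

For a class $\mathcal F$, let $\mathcal N(\epsilon,\mathcal F,m)$ be its largest sup-norm covering number on $m$ points. We measure its complexity by the entropy integral
$$\mathcal J_m(\mathcal F):=\inf_{0\le\alpha\le1}\Big\{\alpha+\frac1{\sqrt m}\int_\alpha^1\sqrt{\ln\mathcal N(\epsilon,\mathcal F,m)}\,d\epsilon\Big\}.$$
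Throughout, $\Lambda:=\lceil\ln(40mD^3/\gamma)\rceil$, with $\gamma=1$ in the classifier-based framework.

## 3 The Cost of Learning a Metric

### 3.1 Distance-Based Rates

The upper bound places no restriction on the size of the data or of the matrix.

**Lemma 1.** *Fix any symmetric norm, any loss with relative margin $\gamma$, and any $\mathcal D$. With probability at least $1-\delta$,*
$$\sup_{M\in\mathbb R^{D\times D}}\big|\mathrm{err}_{\rm dist}(M,\mathcal D)-\mathrm{err}_{\rm dist}(M,S_m)\big|\le C\Lambda^6\sqrt{\frac{D\kappa(\gamma)}m}+C\sqrt{\frac{\ln(2/\delta)}m}.$$

An empirical minimizer over $\mathcal M$ has excess error at most twice this bound. No algorithm improves on it by more than logarithmic factors, whatever the norm and the margin.

**Lemma 2.** *Fix any symmetric norm, any $m\ge1$, and a ramp loss with relative margin $\gamma$. For every algorithm that maps $2m$ labeled points to a matrix, there is a finitely supported $\mathcal D$ on which its expected excess error is at least*
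$$c\min\Big\{1,\sqrt{D\kappa(\gamma)/m}\Big\}.$$

Together these determine the sample complexity. Below, $\tilde\Theta$ hides powers of $\ln(D/\gamma\epsilon)$.

**Corollary 3.** *For the ramp loss and $\epsilon\le c$, the number of samples needed to guarantee expected excess error $\epsilon$ on all distributions is $\tilde\Theta(D\kappa(\gamma)/\epsilon^2)$. In particular:*

| Norm | $\epsilon^2\times$ sample complexity, up to logarithms |
|---|---|
| $\ell_p$, $1\le p\le2$ | $\min\{D^2,\ D/\gamma^2\}$ |
| $\ell_p$, $2\le p\le\infty$ | $\min\{D^2,\ D^{2-2/p}/\gamma^2\}$ |
| sum of the $k$ largest absolute coordinates | $\min\{D^2,\ D^2/(k\gamma^2)\}$ |

A norm is thus expensive when a few large coordinates can outweigh many small ones. The proof of Lemma 2 shows why. A matrix can store many labels at once, at the price of interference spread over all coordinates, and such a norm barely registers the interference.

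### 3.2 Classifier-Based Rates

A hypothesis is *permutation invariant* if reordering its inputs leaves its value unchanged. Any rule that pools or sorts the learned features is of this kind. We distinguish three cases.

| Case | Every $h\in\mathcal H$ is | Rate $R$ | Samples for $R\le\epsilon$ |
|---|---|---|---|
| (a) | convex and permutation invariant | $\sqrt{D/m}$ | $D/\epsilon^2$ |
| (b) | permutation invariant | $\min\{(D/m)^{1/4},\,D^{3/4}/\sqrt m\}$ | $\min\{D/\epsilon^4,\,D^{3/2}/\epsilon^2\}$ |
| (c) | unrestricted | $D/\sqrt m$ | $D^2/\epsilon^2$ |

**Lemma 4.** *In each case, for any $\mathcal D$, with probability at least $1-\delta$,*
$$\sup_{M\in\mathcal M}\big|\mathrm{err}_{\rm hypoth}(M,\mathcal D)-\mathrm{err}_{\rm hypoth}(M,S_m)\big|\le C\Big(\mathcal J_m(\mathcal H)+\Lambda^5R+\sqrt{\ln(2/\delta)/m}\Big).$$

The first term pays for choosing a hypothesis, and the second for choosing the metric. The second is needed even when there is only one hypothesis.

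**Lemma 5.** *Let $D\ge C$, $m\ge1$ and $\phi(u,y)=|u-y|$. In each case there is a class $\mathcal H=\{h\}$ such that every algorithm returning a matrix in $\mathcal M$ has expected excess error at least $c\min\{1,R\}$ on some $\mathcal D$. In case (c), $h$ can be taken convex.*

The hard hypothesis in case (b) is a familiar one: the distance to the set of sparse vectors, truncated at a fixed level.

## 4 Describing the Largest Learned Features

We now state the fact behind the upper bounds. For $a\in\mathbb R^D$, let $T_k(a)$ be the sum of its $k$ largest entries. For $v\in\mathbb R^D$, let $|v|$ be the vector of absolute values, and let $v_1^*\ge v_2^*\ge\cdots$ be its sorted entries, padded with zeros. Define
$$\theta_r(v)^2:=r(v^*_{r+1})^2+\sum_{n>r}(v_n^*)^2 .$$
Thus $\theta_r(v)\le\|v\|_2$, and $\theta_r(v)=0$ for $r\ge D$.

**Lemma 6.** *Fix $z_1,\dots,z_m\in\mathbb R^D$, $0<\tau<1$ and an integer $s\ge\Lambda$. Put $r_j:=s2^j$ for integers $0\le j\le\log_2D$. Every finite family of more than*
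$$\exp\big(CDs\Lambda^2\ln(mD/\tau)\big)$$
*matrices contains distinct $M,M'$ with the following property. For each $i$, the vectors $v=Mz_i$ and $v'=M'z_i$ either both have $\ell_\infty$ norm at least 2, or satisfy, for all $k\le D$,*
$$\big|T_k(|v|)-T_k(|v'|)\big|\le\tau+\frac{6\Lambda}{\sqrt s}\sum_j\big(\theta_{r_j}(v)+\theta_{r_j}(v')\big)\sqrt{\min\{k,r_j\}},\tag{1}$$
$$\big|T_k(\pm v)-T_k(\pm v')\big|\le\tau+\frac{6\Lambda}{\sqrt s}\sum_j\big(\theta_{r_j}(v)+\theta_{r_j}(v')\big)\sqrt k.\tag{2}$$

So about $Ds$ bits determine all these sums with an error that decays as $s^{-1/2}$. Convex symmetric functions inherit this accuracy. The sorted vector itself is only determined to accuracy about $s^{-1/4}$, which accounts for the difference between cases (a) and (b).

## 5 Discussion and Conclusion

The two frameworks are due to Verma and Branson (2015). Their distance-based bounds concern the Euclidean norm, as do those of Cao, Guo and Ying (2016) and Mason, Jain and Nowak (2017). Case (c) of Lemma 4 is their covering argument. They also state a quadratic lower bound for classifiers. Its proof uses real-valued bi-Lipschitz hypotheses, which do not exist on $\mathbb R^D$ for $D\ge2$, so we prove Lemma 5(c) separately.

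The closest distance-based results concern embeddings of a finite set learned from comparisons. Alon et al. (2024) treat $\ell_p$ distances without a margin, where the parameter count is essentially the answer. With a margin they obtain a smaller Euclidean bound by random projection, and Arvanitakis et al. (2026) make that bound sharp. Random projection, as in Arriaga and Vempala (2006), also gives the Euclidean case of Lemma 1, which we do not claim as new. To our knowledge, the intermediate exponents and the characterization for every symmetric norm have not appeared before.

Our main tool comes from data streams. Błasiok et al. (2017) show that the streaming complexity of a symmetric norm is its squared maximum modulus of concentration, which is comparable to $\kappa(1)$. Their bounds match up to powers of $\log D$ and the inverse accuracy. Those losses would obscure the rates above, so Lemma 6 needs a finer analysis. It uses the subsampling of Indyk and Woodruff (2005), the CountSketch of Charikar et al. (2004), and the telescoping estimator of Braverman and Ostrovsky (2013). The additions are interval estimates and a passage from hinge sums to the sums $T_k$, which avoids rounding coordinates into levels. Lemma 2 is proved directly, since a streaming lower bound does not supply the extra factor $D$.

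For classifiers, Vardi et al. (2022) and Daniely and Granot (2024) bound networks with a coordinatewise activation. Their results give $\tilde O(D/\epsilon^2)$ samples in our normalization, but require the hypothesis to be a sum over coordinates. Daniely and Granot also trade precision against sampling probability across scales, as we do. They, and Magen and Shamir (2023), obtain lower bounds by prescribing a Lipschitz or convex function on well-separated points. Our construction for case (c) follows that idea. These works do not give the rates in cases (a) and (b).

Our results are statistical and do not provide an efficient minimizer. We have not optimized the logarithms, and the rate for a general non-symmetric norm remains open.

## A Appendix: Proofs

### A.1 Proof of Lemma 1

Rescaling $M$, we may assume $L=1$. Fix $m$ labeled pairs with differences $z_1,\dots,z_m$, and fix $\epsilon\in[1/m,1]$. Write $\kappa=\kappa(\gamma)$. Apply Lemma 6 with
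$$\tau=\gamma\epsilon/12,\qquad s=\lceil C\Lambda^7\kappa/\epsilon^2\rceil .$$
We claim that the losses of the resulting $M,M'$ differ by at most $\epsilon$ on every pair.

If $v,v'$ both have $\ell_\infty$ norm at least 2, then $\|v\|,\|v'\|\ge2$ and the losses agree. So suppose (1) holds.

Let $p^{(r)}$ have entries $\sqrt l-\sqrt{l-1}$ for $l\le r$ and zeros afterwards. The right side of (1) is the sum of the first $k$ entries of
$$u:=\tau e_1+\frac{6\Lambda}{\sqrt s}\sum_{j:\,r_j<D}\big(\theta_{r_j}(v)+\theta_{r_j}(v')\big)p^{(r_j)}.$$
Ky Fan's dominance theorem states that nonnegative vectors with $T_k(a)\le T_k(a')$ for all $k$ satisfy $\|a\|\le\|a'\|$ in every symmetric norm (Bhatia, 1997, Chapter IV). Apply it to $v^*$ and $v'^*+u$, and then exchange $v$ and $v'$. This gives $\big|\|v\|-\|v'\|\big|\le\|u\|$.

To bound $\|u\|$, first note that
$$\|p^{(r)}\|\le b_r\|p^{(r)}\|_2\le b_r\sqrt{1+\ln D}.$$
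Next, let $\mathbf 1_n:=e_1+\dots+e_n$. Symmetric norms are monotone in the absolute coordinates, so
$$v_n^*\|\mathbf 1_n\|\le\|v\|,\qquad w_n\le\|\mathbf 1_n\|\,\mathbb E\|g_n\|_\infty\le\|\mathbf 1_n\|\sqrt{2\ln2D}.$$
If $n>s\ge\kappa$, the definition of $\kappa$ forces $1/d_n\le\gamma^2\kappa/n$. Hence, for $s\le r<n\le D$,
$$(b_rv_n^*)^2\le\frac{b_n^2\|v\|^2}{\|\mathbf 1_n\|^2}\le\frac{2\ln(2D)\|v\|^2}{d_n}\le\frac{2\ln(2D)\,\gamma^2\kappa\|v\|^2}{n}.$$
Summing as in the definition of $\theta_r$ gives $b_r\theta_r(v)\le C\Lambda\gamma\sqrt\kappa\,\|v\|$. There are at most $\Lambda$ values of $j$, so
$$\big|\|v\|-\|v'\|\big|\le\tau+C\Lambda^{7/2}\gamma\sqrt{\kappa/s}\,(\|v\|+\|v'\|)\le\tau(1+\|v\|+\|v'\|).$$

If both norms are at least 1, the losses agree. Otherwise their difference $\Delta$ satisfies $\Delta\le\tau(3+\Delta)$, so $\Delta\le6\tau$. The loss is $2/\gamma$-Lipschitz as a function of the unsquared norm, and the claim follows.

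Thus Lemma 6 bounds the size of every family whose loss vectors are pairwise more than $\epsilon$ apart. A maximal such family is an $\epsilon$-cover, so the loss class $\mathcal F$ satisfies
$$\ln\mathcal N(\epsilon,\mathcal F,m)\le C\Lambda^{10}D\kappa/\epsilon^2 .$$
Take $\alpha=1/m$ in $\mathcal J_m(\mathcal F)$ and apply Lemma 7. ∎

**Lemma 7 [symmetrization and Dudley's bound; see Srebro et al. (2010)].** *Let $\mathcal F$ be a class of $[0,1]$-valued functions. With probability at least $1-\delta$ over $m$ independent draws, all empirical means in $\mathcal F$ are within $C\mathcal J_m(\mathcal F)+C\sqrt{\ln(2/\delta)/m}$ of their expectations.*

### A.2 Proof of Lemma 2

**Proof overview.** We construct $N\ge D\kappa(\gamma)/10$ points such that, for uniform signs $\sigma\in\{\pm1\}^N$,
$$\mathbb E_\sigma\sup_{M\in\mathcal M}\frac1N\sum_{i=1}^N\sigma_if(\|Mz_i\|^2)\ge c_1:=10^{-4}.\tag{3}$$
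The matrix stores the signs as a sum of outer products, as in a linear associative memory. We then hide the signs in slightly biased labels.

**The construction.** Let $n$ attain the maximum defining $\kappa(\gamma)$. Set
$$n'=\lceil n/2\rceil,\qquad D'=\lfloor D/2\rfloor-1\ge D/5,\qquad T=\Big\lceil\frac{D'}{\max\{1,\gamma^2d_n\}}\Big\rceil,\qquad N=n'T.$$
Then $N\ge D\kappa(\gamma)/10$ and $n'+D'<D$. Since $d_n\le D$,
$$T/D'\le\min\{1,\ 6/(\gamma^2d_n)\}.\tag{4}$$

Take $q_1,\dots,q_{n'}$ from Lemma 8. Assign each $i\le N$ an index $a(i)\le n'$, using each index $T$ times. Draw $u_1,\dots,u_N$ independently and uniformly from $\{\pm1/\sqrt{D'}\}^{D'}$. With $\beta=\gamma/1000$, define a linear map on $\mathbb R^{n'}\times\mathbb R^{D'}$ by
$$M_\sigma(x,u):=\sum_ax_aq_a+\beta\sum_j\sigma_j\langle u_j,u\rangle q_{a(j)},$$
and let it vanish on the remaining coordinates. Fix $i$ and write $q=q_{a(i)}$. Then
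$$M_\sigma(e_{a(i)},u_i)=(1+\beta\sigma_i)q+\xi,\qquad \xi:=\beta\sum_{j\ne i}\sigma_j\langle u_j,u_i\rangle q_{a(j)}.$$

**The interference is small.** Expand the inner products. The vector $\xi$ is a linear image of independent uniform signs, which are independent of $\sigma_i$. Because the $q_a$ are orthonormal, this linear map has Euclidean operator norm at most $\beta\sqrt{T/D'}$. Comparing signs with Gaussians by Jensen's inequality and using (4),
$$\mathbb E\|\xi\|\le\sqrt{\pi/2}\,\beta\sqrt{T/D'}\,w_n\le\sqrt{3\pi}\,b_n/1000\le\|q\|/4 .$$
By the Efron–Stein inequality, a convex $K$-Lipschitz function of independent signs has variance at most $2K^2$. Therefore
$$\mathrm{Var}\,\|q+\xi\|\le2\beta^2b_n^2\le4\beta^2\|q\|^2.$$

The function $G(t):=\mathbb E\|(1+t)q+\xi\|$ is convex, with $G(-1)\le\|q\|/4$ and $G(-1/2)\ge\|q\|/2$. Its slope on $[-\beta,\beta]$ is thus at least $\|q\|/2$. Also, $\mu_i:=G(0)$ lies in $[\|q\|,\tfrac54\|q\|]$. It follows that $\zeta:=\|(1+\beta\sigma_i)q+\xi\|/\mu_i-1$ satisfies
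$$\mathbb E\,\sigma_i\zeta=\frac{G(\beta)-G(-\beta)}{2\mu_i}\ge\frac{2\beta}5,\qquad \mathbb E\,\zeta^2\le\frac{2\beta^2\|q\|^2+2\,\mathrm{Var}\|q+\xi\|}{\mu_i^2}\le10\beta^2.$$

**Passing to the loss.** Let $z_i:=\mu_i^{-1}\sqrt{(L+U)/2}\,(e_{a(i)},u_i)$ and $\nu:=(2-\gamma)/(2\gamma)\in[\frac1{2\gamma},\frac1\gamma]$. Then $f(\|M_\sigma z_i\|^2)$ equals $\frac12+\nu(2\zeta+\zeta^2)$, clipped to $[0,1]$. No clipping occurs when $|\zeta|\le\gamma/5$. Treating this case and its complement separately gives
$$\big|f(\|M_\sigma z_i\|^2)-\tfrac12-2\nu\zeta\big|\le23\zeta^2/\gamma^2 .$$
Consequently,
$$\mathbb E\,\sigma_if(\|M_\sigma z_i\|^2)\ge\frac{2\beta}{5\gamma}-\frac{230\beta^2}{\gamma^2}>10^{-4}.$$
Average over $i$, and fix a choice of the $u_i$ for which the average is at least this large.

Finally, scale all $z_i$ up and all $M_\sigma$ down by a common factor, so that $\sigma_{\max}(M_\sigma)\le1$. The last input coordinate is unused. Enlarging the last column therefore makes $\sigma_{\max}(M_\sigma)=1$ without changing any $M_\sigma z_i$. This proves (3).

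**The distributions.** Under $\mathcal D_\sigma$, with probability $1/2$ we draw the origin with label 0. Otherwise we draw a uniform index $i$ and output $z_i$, with label 1 with probability $(1+\alpha\sigma_i)/2$.

Write $f_i=f(\|Mz_i\|^2)$. A pair of origins has loss 0. The origin paired with $z_i$ has expected loss $\frac12-\alpha\sigma_i(f_i-\frac12)$. Every remaining pair has expected loss within $\alpha^2/2$ of $\frac12$. Hence
$$\Big|\mathrm{err}_{\rm dist}(M,\mathcal D_\sigma)-\frac38+\frac\alpha{2N}\sum_i\sigma_i\big(f_i-\tfrac12\big)\Big|\le\frac{\alpha^2}8 .$$
By (3) and Lemma 9, the expected excess error, averaged over $\sigma$, is at least
$$\frac\alpha2\Big(c_1-\alpha\sqrt{m/N}\Big)-\frac{\alpha^2}4 .$$
For $\alpha=\frac{c_1}4\min\{1,\sqrt{N/m}\}$ this is at least $c_1\alpha/4$. Some $\sigma$ attains the average. ∎

**Lemma 8 [a Dvoretzky–Rogers type selection].** *There are orthonormal $q_1,\dots,q_{\lceil n/2\rceil}\in\mathbb R^n$ with $\|q_a\|\ge b_n/\sqrt2$.*

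*Proof.* Let $v$ attain $b_n$. A norming functional of $v$ has Euclidean length at most $b_n$ and inner product $b_n$ with $v$, so it equals $b_nv$. Thus $\|x\|\ge b_n\langle x,v\rangle$ for all $x\in\mathbb R^n$. The same holds for every signed permutation of $v$.

Suppose fewer than $n/2$ vectors have been chosen, and let $P$ project onto their orthogonal complement. A random signed permutation $\tilde v$ of $v$ has second moment matrix $I/n$, so some $\tilde v$ has $\|P\tilde v\|_2^2\ge1/2$. Take $P\tilde v/\|P\tilde v\|_2$ as the next vector. ∎

**Lemma 9 [Assouad's argument].** *Let $\sigma$ be uniform and $\alpha\le1/2$. Suppose an i.i.d. sample contains index $i$ an expected $m/N$ times. Suppose its law depends on $\sigma_i$ only through the labels at that index, which have mean $(1+\alpha\sigma_i)/2$. Then every statistic $F\in[0,\omega]$ satisfies $\mathbb E\,\sigma_iF\le\omega\alpha\sqrt{m/N}$.*

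*Proof.* Fix the other signs. The divergence between the two laws of the sample is at most $\frac mN\alpha\ln\frac{1+\alpha}{1-\alpha}\le3\alpha^2m/N$. The quantity $\mathbb E\,\sigma_iF$ is at most $\omega/2$ times their total variation distance. Apply Pinsker's inequality. ∎

### A.3 Proof of Corollary 3

Integrate the tail bound of Lemma 1 for an empirical minimizer, and compare with Lemma 2. For the table, use
$$\sqrt{2/\pi}\,\|\mathbf 1_n\|\le w_n\le\sqrt{2\ln2D}\,\|\mathbf 1_n\|,$$
where the left inequality is Jensen's. The three norms have $b_n=n^{1/p-1/2}$, $1$ and $\sqrt{\min\{n,k\}}$, respectively. Up to logarithms, their Dvoretzky dimensions are therefore $n$, $n^{2/p}$ and $\min\{n,k\}$. Substitute these into $\kappa(\gamma)$. ∎

### A.4 Proof of Lemma 4

Fix $x_1,\dots,x_m$ in the unit ball. Let $\mathcal P_\epsilon\subset\mathcal M$ be a maximal family with pairwise distances greater than $\epsilon$ under
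$$\sup_{h\in\mathcal H}\max_i|h(Mx_i)-h(M'x_i)|.$$
Covering $\mathcal H$ on the points $Mx_i$, for each $M\in\mathcal P_\epsilon$, gives a $2\epsilon$-cover of the loss class of size at most $|\mathcal P_\epsilon|\,\mathcal N(\epsilon,\mathcal H,m)$. By Lemma 7, it suffices to bound $\ln|\mathcal P_\epsilon|$ by a function whose entropy integral is at most $C\Lambda^5R$. We may assume $R\le1$.

The distance above is at most $\sigma_{\max}(M-M')$. A volume argument gives
$$\ln|\mathcal P_\epsilon|\le D^2\ln(3/\epsilon),\tag{5}$$
which settles case (c).

For the other cases, apply Lemma 6 to the $x_i$ with $\tau=s^{-1/2}$. Since $\|v\|_2,\|v'\|_2\le1$, inequality (2) holds. Its right side is at most $\beta\sqrt k$, where $\beta=13\Lambda^2/\sqrt s$.

Let $v^\downarrow$ denote $v$ sorted in decreasing order. Suppose $w$ is nonincreasing and nonnegative, with $\|w\|_2\le1$, and put $w_{D+1}=0$. Summation by parts gives
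$$|\langle w,v^\downarrow-v'^\downarrow\rangle|\le\beta\sum_k(w_k-w_{k+1})\sqrt k=\beta\langle w,p^{(D)}\rangle\le\beta\sqrt{1+\ln D}.$$
If $w$ has negative entries, apply the same argument to its reversed negative part and to $-v,-v'$. Thus every nonincreasing $w$ with $\|w\|_2\le1$ satisfies
$$|\langle w,v^\downarrow-v'^\downarrow\rangle|\le\beta':=C\Lambda^{5/2}/\sqrt s.\tag{6}$$

*Case (a).* The function $h$ is a supremum of affine functions with slopes of length at most 1, and this family may be closed under permutations. By the rearrangement inequality, $h(v)$ is a supremum of terms $\langle w,v^\downarrow\rangle+t$ with $w$ nonincreasing. Hence $|h(v)-h(v')|\le\beta'$. Taking $s=\lceil C\Lambda^5/\epsilon^2\rceil$ gives
$$\ln|\mathcal P_\epsilon|\le C\Lambda^8D/\epsilon^2\qquad\text{for }\epsilon\ge1/(mD).$$
Integrate from $\alpha=1/m$.

*Case (b).* Using (6) with $w=v^\downarrow$ and $w=v'^\downarrow$ gives $\|v^\downarrow-v'^\downarrow\|_2^2\le2\beta'$. Hence $|h(v)-h(v')|\le\sqrt{2\beta'}$. Taking $s=\lceil C\Lambda^5/\epsilon^4\rceil$ gives
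$$\ln|\mathcal P_\epsilon|\le C\Lambda^8D/\epsilon^4\qquad\text{for }\epsilon\ge1/(mD).$$
Integrating from $\alpha=(D/m)^{1/4}$ yields $C\Lambda^4(D/m)^{1/4}$. Alternatively, take $\alpha=0$ and use (5) for $\epsilon\le D^{-1/4}$. This yields $C\Lambda^4D^{3/4}/\sqrt m$. ∎

### A.5 Proof of Lemma 5

Suppose $h$ takes values in $[0,\omega]$, and that points $x_1,\dots,x_N$ in the unit ball satisfy
$$\mathbb E_\sigma\sup_{M\in\mathcal M}\frac1N\sum_i\sigma_ih(Mx_i)\ge c_1\omega\tag{7}$$
for an absolute constant $c_1>0$. Draw $i$ uniformly, and give $x_i$ a label of mean $(1+\alpha\sigma_i)/2$. The error of $M$ is $\frac12-\frac\alpha N\sum_i\sigma_i(h(Mx_i)-\frac12)$. By Lemma 9 with $\alpha=\frac{c_1}2\min\{1,\sqrt{N/m}\}$, the expected excess error for some $\sigma$ is at least
$$c\,\omega\min\{1,\sqrt{N/m}\}.\tag{8}$$

We verify (7) in each case. The last input coordinate is always unused, so matrices with $\sigma_{\max}\le1$ suffice, as in A.2. We also use that an $n\times n$ matrix of independent uniform entries $\pm n^{-1/2}$ has $\sigma_{\max}\le3$ with probability tending to one (Geman, 1980).

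**Case (a).** Take $h(v)=\|v\|_2$, $x_i=e_i$ for $i<D$, and $M=\mathrm{diag}(\mathbf 1[\sigma_i=1])$. Then (7) holds with $\omega=1$ and $N=D-1$.

**Case (b).** Let $r$ be a power of two with $2\le r\le D/4$. Put $\omega=r^{-1/4}/4$ and
$$h(v):=\min\Big\{\omega,\ \Big(\sum_{n>r/2}(v_n^*)^2\Big)^{1/2}\Big\}.$$
This is a truncated distance to the $r/2$-sparse vectors, so it is 1-Lipschitz and permutation invariant.

We use $\lfloor(D-1)/2r\rfloor$ independent blocks, each with its own $2r$ input coordinates and $r$ output coordinates. A block contains the points $x_{ab}=(e_a,e_b)/\sqrt2$ for $a,b\le r$. Thus $N\ge rD/8$.

Let $Q$ be an orthogonal Hadamard matrix, with columns $Q_b$ and entries $\pm r^{-1/2}$. In each block, draw independent standard Gaussian vectors $\Gamma_1,\dots,\Gamma_r\in\mathbb R^r$ and set
$$\sigma_{ab}=\mathrm{sign}\langle\Gamma_a,Q_b\rangle,\qquad W_a=\mathrm{sign}(\Gamma_a)/\sqrt r.$$
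The $\sigma_{ab}$ are independent uniform signs. Let $W$ have columns $W_a$. Take the block of $M$ to be $[W,Q]/4$ if $\sigma_{\max}(W)\le3$, and zero otherwise. Then $\sigma_{\max}(M)\le1$.

Fix $a,b$, and let $\zeta_l=\sqrt r\,Q_{lb}(\Gamma_a)_l$. These are independent standard Gaussians, and $\sigma_{ab}=\mathrm{sign}\sum_l\zeta_l$. In a nonzero block, coordinate $l$ of $Mx_{ab}$ has magnitude $(8r)^{-1/2}$ if $\zeta_l>0$, and vanishes otherwise. Hence
$$\frac{h(Mx_{ab})}\omega=\min\Big\{1,\ \Big[r^{-1/2}\sum_l\mathrm{sign}\,\zeta_l\Big]_+^{1/2}\Big\}.$$
By the central limit theorem, as $r\to\infty$,
$$\mathbb E\,\sigma_{ab}h(Mx_{ab})/\omega\ \longrightarrow\ \mathbb E\,\mathrm{sign}(Z_1)\min\{1,[Z_2]_+^{1/2}\},$$
where $(Z_1,Z_2)$ is a Gaussian pair with unit variances and correlation $\sqrt{2/\pi}$. The limit is positive, because $\mathbb E[\mathrm{sign}\,Z_1\mid Z_2]>0$ when $Z_2>0$. So (7) holds for all $r\ge r_0$, where $r_0$ is an absolute power of two.

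Choose $r$ to be the largest power of two not exceeding $\min\{D/4,\max\{r_0,m/D\}\}$. Then (8) is at least a constant times

- $1$, for $m\le r_0D$;
- $(D/m)^{1/4}$, for $r_0D\le m\le D^2/4$;
- $D^{3/4}/\sqrt m$, for $m\ge D^2/4$.

**Case (c).** Let $n=\lfloor(D-1)/2\rfloor$ and $r=\lfloor n/20\rfloor$. For each $t\in\{\pm1\}^r$, draw an independent uniform codeword $\psi_t\in\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, all pairs have inner product at most $1/2$, except with probability $4^re^{-n/8}=o(1)$.

For a uniform $\sigma\in\{\pm1\}^{n\times r}$ with rows $\sigma_a$, let $W$ have columns $\psi_{\sigma_a}$. The rows are distinct with probability $1-o(1)$, and then $W$ has independent entries. For large $D$ we can therefore fix a code with the above inner products for which $\Pr_\sigma[\sigma_{\max}(W)\le3]\ge3/4$.

On the first $n+r$ coordinates, define the convex 1-Lipschitz function
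$$h(u,v):=\max_{(t,b):\,t_b=1}\Big[\frac{\langle\psi_t,u\rangle+v_b}{\sqrt2}-\frac14\Big]_+ .$$
Take $x_{ab}=(e_a,e_b)/\sqrt2$ for $a\le n$ and $b\le r$. If $\sigma_{\max}(W)\le3$, let $M=\mathrm{diag}(W,I_r)/3$. Then $h(Mx_{ab})$ equals $1/12$ when $\sigma_{ab}=1$, and equals 0 otherwise. For the remaining $\sigma$, let $M=0$. This gives (7) with $\omega=1$, $c_1=1/48$ and $N=nr\ge cD^2$. ∎

### A.6 Proof of Lemma 6

**Proof overview.** We build a random matrix $\Pi$ with $O(s\Lambda^2)$ rows. From $\Pi v$ we estimate hinge sums of the coordinates of $v$, and these control the sums $T_k$. A counting argument then finds two matrices whose sketches nearly agree on all the $z_i$.

**The sketch.** Draw independent uniform signs $\varepsilon_{j,l}$. Put $A_0=\{1,\dots,D\}$ and $A_{j+1}=\{l\in A_j:\varepsilon_{j,l}=-1\}$.

At each level $0\le j\le\log_2D$, repeat the following independently $32\Lambda$ times. Give every $l\in A_j$ a fresh random sign and a uniform bucket among $40s$. Record the signed sum of the $v_l$ in each bucket. The records form $\Pi v$, where $\Pi$ has entries in $\{0,\pm1\}$ and at most $Cs\Lambda^2$ rows.

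Multiplying the bucket of $l$ by the sign of $l$ gives an estimate of $v_l$. Let $I_{j,l}$ be the interval from the $8\Lambda$-th smallest to the $8\Lambda$-th largest estimate at level $j$.

**Good vectors.** Fix $v$. Let $H_j$ index its $\min\{r_j,D\}$ largest absolute entries, and put $\eta_j=\theta_{r_j}(v)/\sqrt{r_j}$. Let $\chi$ be one of the functions $x$, $-x$, $|x|$. Define
$$a_l=\chi(v_l),\qquad a_{j,l}=\min_{I_{j,l}}\chi,\qquad e_{j,l}(t)=[a_l-t]_+-[a_{j,l}-t]_+ .$$
For $k\le D$, let $K$ index the $k$ largest $a_l$, and let $V_j=\sum_{l\in A_j\cap K}(a_l-a_{j,l})^2$. Call $v$ *good* if the following hold for all $j,\chi,k$:

1. $|A_j\cap H_j|\le3s$ and $\sum_{l\in A_j\setminus H_j}v_l^2\le2s\eta_j^2$.
2. $v_l\in I_{j,l}\subset[v_l-\eta_j,v_l+\eta_j]$ for all $l\in A_j$.
3. $|A_j\cap K|\le2\Lambda k2^{-j}$ whenever $2^j\le k$.
4. $\sup_t\big|\sum_{l\in A_j\cap K}\varepsilon_{j,l}e_{j,l}(t)\big|\le\sqrt{2\Lambda V_j}$.

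A sum of independent variables in $[0,b]$ exceeds twice its mean plus $b\Lambda$ with probability at most $e^{-\Lambda}$. Since $\Lambda\le s=2^{-j}r_j$, each inequality in items 1 and 3 fails with at most this probability.

For item 2, condition on a set $A_j$ satisfying item 1. In one repetition, $l$ shares a bucket with another member of $H_j$ with probability at most $3/40$. By Chebyshev's inequality, the remaining noise exceeds $\eta_j$ in magnitude with probability at most $2/40$. So each estimate is within $\eta_j$ of $v_l$ with probability at least $7/8$, and its error is symmetric. By Hoeffding's inequality, item 2 fails for a given $l$ with probability at most $3e^{-\Lambda}$.

For item 4, condition on $A_j$ and the level-$j$ intervals. The signs $\varepsilon_{j,l}$ remain independent and uniform. The sum is a bounded piecewise linear function of $t$ with at most $2D$ fixed breakpoints. Hoeffding's inequality at these points bounds the failure probability by $4De^{-\Lambda}$.

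A union bound shows that $v$ is good except with probability at most $20D^3e^{-\Lambda}\le1/(2m)$.

**Estimating hinge sums.** Let $F_v(t)=\sum_l[a_l-t]_+$ and $J=\lfloor\log_2k\rfloor$. Consider the estimator
$$\hat F_{v,k}(t):=\sum_{j<J}2^j\sum_{l\in A_j}\varepsilon_{j,l}[a_{j,l}-t]_++2^J\sum_{l\in A_J}[a_{J,l}-t]_+ .$$
If every $a_{j,l}$ is replaced by $a_l$, the expression telescopes to $F_v(t)$.

Let $v$ be good and let $t\ge a^\downarrow_{k+1}$, where $a^\downarrow_{D+1}:=-\infty$. Item 2 gives $0\le a_l-a_{j,l}\le\eta_j$. In particular $e_{j,l}(t)=0$ outside $K$, and so
$$F_v(t)-\hat F_{v,k}(t)=\sum_{j<J}2^j\sum_{l\in A_j\cap K}\varepsilon_{j,l}e_{j,l}(t)+2^J\sum_{l\in A_J\cap K}e_{J,l}(t).$$

By item 3, $V_j\le2\Lambda k2^{-j}\eta_j^2$. Item 4 then bounds the $j$-th term in magnitude by $2\Lambda\theta_{r_j}(v)\sqrt{k/s}$. The last term is at most $2\Lambda k\eta_J\le3\Lambda\theta_{r_J}(v)\sqrt{k/s}$, and here $k\le r_J$.

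When $\chi=|\cdot|$, we also have $a_l-a_{j,l}\le|v_l|$. Item 1 gives $V_j\le5s\eta_j^2$, so the $j$-th term is also at most $3\Lambda\theta_{r_j}(v)\sqrt{r_j/s}$ in magnitude.

Set $k_j=\min\{k,r_j\}$ if $\chi=|\cdot|$, and $k_j=k$ otherwise. We have shown that
$$|F_v(t)-\hat F_{v,k}(t)|\le\mathcal E_v(k):=\frac{3\Lambda}{\sqrt s}\sum_j\theta_{r_j}(v)\sqrt{k_j}.$$

**From hinge sums to $T_k$.** Suppose $v,v'$ are good and $\|\Pi v-\Pi v'\|_\infty\le\tau_0:=\tau/(4D^2)$. Corresponding interval endpoints differ by at most $\tau_0$, so the two estimators differ by at most $2D^2\tau_0=\tau/2$. Write $a'=\chi(v')$. For all $t\ge\max\{a^\downarrow_{k+1},a'^\downarrow_{k+1}\}$,
$$|F_v(t)-F_{v'}(t)|\le\mathcal E(k):=\mathcal E_v(k)+\mathcal E_{v'}(k)+\tau/2.\tag{9}$$

Let $\Delta(k)=T_k(a)-T_k(a')$. We prove $\Delta(k)\le2\mathcal E(k)$ by downward induction. For $k=D$, take $t$ below all entries in (9).

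For $k<D$, take $t=\max\{a^\downarrow_{k+1},a'^\downarrow_{k+1}\}$. Then
$$F_v(t)\ge T_k(a)-kt,\qquad F_{v'}(t)\le T_k(a')-ka'^\downarrow_{k+1},\qquad t-a'^\downarrow_{k+1}=[\Delta(k+1)-\Delta(k)]_+ .$$
So (9) gives
$$\Delta(k)\le\mathcal E(k)+k[\Delta(k+1)-\Delta(k)]_+ .$$
If the positive part vanishes, we are done. Otherwise, use the induction hypothesis and $\mathcal E(k+1)\le\sqrt{1+1/k}\,\mathcal E(k)\le(1+\frac1{2k})\mathcal E(k)$ to get
$$(k+1)\Delta(k)\le\mathcal E(k)+2k\,\mathcal E(k+1)\le(2k+2)\mathcal E(k).$$
Exchanging $v$ and $v'$ gives $|\Delta(k)|\le2\mathcal E(k)$. This is (1) and (2).

**Counting.** For each matrix $M$ in the family, all the vectors $Mz_i$ are good with probability at least $1/2$. Fix the randomness so that this holds for at least half of the family.

Take a grid of spacing $\tau_0$ that extends across $[-2D,2D]$ and has $G\le CD^3/\tau$ points. For every $i$, record which grid points lie at or below each coordinate of $\Pi Mz_i$. One row of $\Pi M$ is a vector in $\mathbb R^D$ tested against $mG$ affine halfspaces, so it has at most $(mG+1)^D$ possible records. The number of complete records is therefore at most $\exp(CDs\Lambda^2\ln(mD/\tau))$.

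After enlarging $C$, two distinct matrices $M,M'$ in the good half share a record. Fix $i$, and put $v=Mz_i$ and $v'=M'z_i$. If some coordinate of their sketches lies in an unbounded cell of the grid, it has magnitude at least $2D$ for both. The entries of $\Pi$ lie in $\{0,\pm1\}$, so $\|v\|_\infty,\|v'\|_\infty\ge2$. Otherwise $\|\Pi v-\Pi v'\|_\infty\le\tau_0$, and (1) and (2) hold. ∎
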